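# The Smallest Certifiable Generalization Error for Batch Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Murphy (2005) bounded the generalization error of Q-learning by a quantity that is computed from the training set and is valid for arbitrary dynamics. We determine how small a bound of this kind can be. In every system, the best upper confidence bound on the optimal value from $n$ trajectories is the value of a controller that becomes clairvoyant once its history has probability below order $n^{-2}$. This value satisfies an explicit recursion, whether the exploration policy is known or only known to be at least $1/L$. We construct bounds that attain the limit. With continuous initial observations, the sample size needed to approach it grows by a factor $L$ per stage for known exploration and $L^2$ per stage for unknown exploration. Both factors are optimal.

**Keywords:** multistage decisions; batch data; generalization error; distribution-free inference

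## 1. Introduction

An investigator has $n$ trajectories, each with $T+1$ decisions, from a sequentially randomized trial or from clinical records. After estimating a policy $\pi$, the investigator would like to report that no other policy is much better. No simulator is available, and the model used for the Q-functions may be wrong.

The second remark after Theorem 1 of Murphy (2005) supplies such a report. Suppose that every action has exploration probability at least $1/L$. Let $Err_i$ be the mean squared temporal difference error of the fitted Q-functions on the training set at time $i$. For large $n$, with high probability, the greedy policy satisfies

$$V^*-V_\pi\le 6L^{1/2}\sum_{t=0}^T\Big[\sum_{i=t}^T16^{\,i-t}L^i\,Err_i\Big]^{1/2}+12L^{1/2}\varepsilon. \tag{1}$$

The right side is observable, the comparison is with all policies, and nothing is assumed about the dynamics. However, (1) stays large in a noisy system even when $\pi$ is optimal. How much of this is unavoidable for a bound with these three properties?

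We make three contributions. First, we find the best upper confidence bound on $V^*$ in every system, with discrete, continuous or mixed observations. We identify its large sample limit exactly. At finite $n$ we identify it up to an arbitrarily small additive error and constant factors in the threshold $n^{-2}$. Second, we derive the corresponding limit for the generalization error. Third, we approach the limit by empirical risk minimization and determine the cost in trajectories. For known exploration the loss is convex. Under sub-Gaussian noise, the best bound exceeds $V^*$ by at most a term linear in $T$, whereas (1) is exponential in $T$.

Several ingredients have precedents. For known exploration, the fully clairvoyant recursion below and its sharpness over joint laws of potential outcomes are due to Shahn (2026), building on Lai and Robbins (1976). We extend it to exploration policies that may depend on the potential outcomes. The function $G$ used for this is the one-stage bound of sensitivity analysis (Tan, 2006; Masten and Poirier, 2018; Dorn and Guo, 2023). Tan (2025) treats fixed multistage strategies. Our convex loss is related to the dual bound of Meilijson and Nádas (1979). Clairvoyant bounds also underlie information relaxation (Brown, Smith and Sun, 2010), which uses a model of the dynamics.

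Our lower bound uses the device of hiding outcomes in covariates that are never seen twice. See Robins and Ritov (1997), Barber (2020) and especially Lee and Barber (2021), who found the $n^2$ threshold in regression. Müller, Luo and Barber (2025) use this device for the best risk in a model class, and a recent preprint (arXiv:2612.47818) uses it for stopping policies. Sutton and Barto (2018, Section 11.6) discuss the related fact that the Bellman error cannot be learned. Dann et al. (2019) give optimality certificates under tabular and linear assumptions.

Section 2 fixes notation and Section 3 defines the limit. Section 4 represents it both as a minimal expected loss and as a maximal value over mixtures of systems. Section 5 contains the main results.

## 2. Preliminaries

Write $H_t=(O_0,A_0,\dots,A_{t-1},O_t)$, so that $H_{T+1}$ is a trajectory. Observations lie in a standard Borel space and there are $K\ge2$ actions. The total reward $Y=\sum_tR_t$ is a known function of the trajectory with values in $[0,B]$. All functions and kernels are Borel. No Markov assumption is made.

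The investigator knows a floor $\lambda_t(a\mid h)\ge1/L$ with $\sum_a\lambda_t(a\mid h)\le1$. In particular $L\ge K$. A *system* $S$ consists of arbitrary observation kernels $f_0,\dots,f_{T+1}$ and an exploration policy $p_t\ge\lambda_t$. If the floor always sums to one, then $p=\lambda$ and we say that exploration is *known*. The choice $\lambda\equiv1/L$ is the assumption behind (1).

We write $P$ and $E$ for the law and expectation in $S$, and $E_n$ for the average over $n$ independent trajectories. A subscript $\pi$ means that actions follow the policy $\pi$. Put $W_t=\prod_{j\le t}\lambda_j(A_j\mid H_j)^{-1}$. For a nonnegative function $x$ of $H_{t+1}$, comparing likelihoods gives

$$E_\pi x\le E[W_tx]\le L^{t+1}Ex. \tag{2}$$

Our value functions include the rewards already received. Thus $V^*_{T+1}=Y$, $Q_t^*(h,a)=E[V^*_{t+1}\mid h,a]$ and $V_t^*=\max_aQ_t^*$. Put $V^*=EV_0^*(O_0)$ and $V_\pi=E_\pi Y$. The average generalization error of $\pi$ is $V^*-V_\pi$.

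A *level $\delta$ certificate* is a possibly randomized statistic $U$ of the training set such that $P(U\ge V^*)\ge1-\delta$ in every system.

## 3. The Clairvoyant Value

Fix a system and a history $h$ at time $t\le T$. Abbreviate $p_a=p_t(a\mid h)$, $\lambda_a=\lambda_t(a\mid h)$ and $s=1-\sum_a\lambda_a$. Define

$$G_a(x)=\min\Big\{\frac{p_ax}{\lambda_a},\ 1-\frac{p_a(1-x)}{\lambda_a+s}\Big\}. \tag{3}$$

This is an increasing concave bijection of $[0,1]$, so $G_a(x)\ge x$. It is the identity when exploration is known. Starting from $\phi_{T+1}(h,y)=1\{Y(h)>y\}$, set

$$\Phi_t(h,a,y)=E[\phi_{t+1}(H_{t+1},y)\mid h,a],\qquad \phi_t(h,y)=\min\Big\{1,\sum_aG_a(\Phi_t(h,a,y))\Big\}. \tag{4}$$

These functions are nonincreasing and right continuous in $y$. The *clairvoyant values* are

$$\bar V_t(h)=\int_0^B\phi_t(h,y)\,dy,\qquad \bar V=E\bar V_0(O_0).$$

Since $\phi_t\ge\max_a\Phi_t$, we have $\bar V_t(h)\ge\max_aE[\bar V_{t+1}\mid h,a]$.

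For example, suppose that $p_a=1/K$, $\lambda_a=1/L$ and $\Phi_t(h,a,y)=x$ for all $a$. The first term of (3) is the minimum for $x\le(K-1)/L$, so

$$\phi_t(h,y)=\min\{1,Lx\}. \tag{5}$$

Next we delay clairvoyance. Let $D$ be a countable set of histories at times $t\le T$, closed under taking prefixes. Let $\tau$ be the first time at which $H_t\notin D$, and put

$$\bar V^D=\max_\pi E_\pi\bar V_\tau(H_\tau).$$

This is computed by using the ordinary Bellman equation on $D$ and the value $\bar V_t$ off $D$. By backward induction, $V^*\le\bar V^{D'}\le\bar V^D\le\bar V$ whenever $D\subseteq D'$. For $0\le\kappa\le1$ define

$$D_\kappa=\{h_t:\ t\le T,\ P(H_t=h_t)>\kappa\},\qquad \bar V(\kappa)=\bar V^{D_\kappa}.$$

Backward induction and dominated convergence give $\bar V(\kappa)\downarrow\bar V(0)$ as $\kappa\downarrow0$. If all observations are discrete, then $\bar V(0)=V^*$. If $O_0$ has no atoms, then $\bar V(0)=\bar V$.

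## 4. Losses and Trees

Choose *thresholds* $g_t(h)$ and $d_t(h,a)$ in $[0,B]$. For $y\in[0,B]$ define statistics of one trajectory, starting from $Z_{T+1}=1\{Y>y\}$. Put $Z_t=1$ if $y<g_t(H_t)$. Otherwise put $Z_t=\sum_aZ_{t,a}$, where

$$Z_{t,a}=\begin{cases}1\{A_t=a\}\,Z_{t+1}/\lambda_a,&y\ge d_t(H_t,a),\\[2pt] 1-1\{A_t=a\}(1-Z_{t+1})/(\lambda_a+s),&y<d_t(H_t,a).\end{cases}$$

The *threshold loss* is $\psi_t=\int_0^BZ_t(y)\,dy$. Computing it does not require knowledge of $p$.

### Lemma 1

*For all thresholds, $|\psi_t|\le5BL^{T+1}$, and $E[\psi_t\mid H_t]\ge\bar V_t(H_t)$ in every system. Each system has thresholds $g^*,d^*$ that give equality for all $t$.*

**Proof.** We have $|Z_t|\le K+L+L|Z_{t+1}|$. As $2\le K\le L$, this gives $|Z_t|+4\le L(|Z_{t+1}|+4)$, and hence the first claim.

Suppose that $E[Z_{t+1}\mid H_{t+1}]\ge\phi_{t+1}$. Then $E[Z_{t,a}\mid H_t]$ is at least one of the two terms in (3), evaluated at $x=\Phi_t$. Hence $E[Z_t\mid H_t]\ge\phi_t$. Integration over $y$ gives the second claim.

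Let $g_t^*(h)$ be the least $y\ge0$ at which the sum in (4) is at most one. Let $d_t^*(h,a)$ be the least $y\ge0$ at which the first term of (3) attains the minimum for $x=\Phi_t(h,a,y)$. The first term minus the second is nondecreasing in $x$. These thresholds therefore select a minimizing term in both (3) and (4) for every $y\in[0,B]$, and the induction holds with equality. ∎

Moving a threshold changes $Z_t(y)$ only for $y$ between its old and new values. Thus $\psi_t$ is $10L^{T+1}$-Lipschitz in each threshold value.

A *tree* $\omega$ rooted at $h$ specifies one next observation for each action at $h$, and likewise at all resulting histories through time $T$. It also specifies exploration probabilities, each at least the floor, at these histories. A tree is thus a system with deterministic transitions, started at $h$. Its optimal value $M(\omega)$ is the largest total reward among its leaves. A random tree *represents* a law if drawing the tree and then running its exploration policy produces that law.

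### Lemma 2

*For every system and history $h$ at time $t$, there is a random tree that represents $P(\cdot\mid H_t=h)$ and satisfies $\Pr(M>y)=\phi_t(h,y)$ for all $y$. It can be written as a Borel function $\omega(h,\xi)$ of $h$ and a uniform variable $\xi$.*

**Remark:** Applying Lemma 1 within each tree shows that every representing tree has $EM\le\bar V_t(h)$. So $\bar V_t(h)$ is the largest mean optimal value among mixtures of trees that reproduce the observed law.

**Proof.** The case $t=T+1$ is trivial. Assume the result at $t+1$. For each $a$, let $\mu_a$ be the law of the branch obtained by drawing $O_{t+1}$ from $f_{t+1}(\cdot\mid h,a)$ and attaching the tree given by induction. Under $\mu_a$, the largest reward in the branch has survival function $\Phi_a(y)=\Phi_t(h,a,y)$.

Write $p_a=\lambda_a+sq_a$, where $q$ is a probability vector, taken to be uniform if $s=0$. Inverting (3) gives

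$$p_aG_a^{-1}(u)=\lambda_au+s(u-1+q_a)^+. \tag{6}$$

Put $g=g_t^*(h)$. Then $\sum_aG_a(\Phi_a(g))\le1\le\sum_aG_a(\Phi_a(g-))$. Linear interpolation gives a probability vector $\nu$ with

$$G_a(\Phi_a(g))\le\nu_a\le G_a(\Phi_a(g-)). \tag{7}$$

By Lemma A1, there are random actions $I\sim\nu$ and $J\sim q$ with $\Pr(I=J=a)=(\nu_a+q_a-1)^+$. For each $a$, the pair $(1\{I=a\},1\{J=a\})$ then has the law of $(1\{u<\nu_a\},1\{u\ge1-q_a\})$ for uniform $u$. We can therefore construct variables $u_a$, each uniform on $[0,1]$, such that

$$\{I=a\}=\{u_a<\nu_a\},\qquad\{J=a\}=\{u_a\ge1-q_a\}.$$

Give action $a$ the exploration probability $\lambda_a+s1\{J=a\}$ at the root. Put $M_a=\inf\{y:\Phi_a(y)\le G_a^{-1}(u_a)\}$. Using fresh randomness, draw branch $a$ from $\mu_a$ conditioned on its largest reward being $M_a$.

Let $A$ be the first action when this tree is run. By (6),

$$\Pr(A=a,\ u_a<u)=p_aG_a^{-1}(u).$$

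So $A\sim p$, and $G_a^{-1}(u_a)$ is uniform given $A=a$. Given $A=a$, branch $a$ therefore has law $\mu_a$. By induction the tree represents the required law.

Finally, $M>y$ exactly when $u_a<G_a(\Phi_a(y))$ for some $a$. If $y\ge g$, (7) places these events inside the disjoint events $\{I=a\}$, so their probabilities add. If $y<g$, they contain the events $\{I=a\}$, so their union has probability one. This is (4).

Each step defines a Borel kernel in $h$, and a kernel into a standard Borel space can be realized as a Borel function of a uniform variable. ∎

There is also a simpler loss. For functions $v_t(H_t)\in[0,B]$, with $v_{T+1}=Y$, define the *hinge loss*

$$\ell_v=v_0+\sum_{t=0}^TW_t\,(v_{t+1}-v_t)^+. \tag{8}$$

It is jointly convex in $v_0,\dots,v_T$. Because values include past rewards, $v_{t+1}-v_t$ is the usual temporal difference error.

### Lemma 3

*In every system $E\ell_v\ge\bar V$ for all $v$. If exploration is known, then $\min_vE\ell_v=\bar V$. For any floor, suppose that each $V^*_{t+1}-Q_t^*$ is sub-Gaussian with parameter $\sigma>0$ given $(H_t,A_t)$. Then*

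$$\bar V\le\inf_vE\ell_v\le V^*+(T+1)\sigma\sqrt{2\log L}. \tag{9}$$

**Remark:** In (1), $Err_T^{1/2}$ is multiplied by at least $(16L)^{T/2}$. An exponential factor is unavoidable if only mean squared errors are used. To see this, explore $L$ actions uniformly and give a terminal reward of one to a single action sequence. The zero Q-functions have errors $Err_t=0$ for $t<T$ and, in the population, $Err_T=L^{-(T+1)}$. Yet a greedy policy can have generalization error one.

**Proof.** Telescoping and (2) give $V_\pi=Ev_0+\sum_tE_\pi(v_{t+1}-v_t)\le E\ell_v$ for every policy in every system. Apply this within each tree $\omega(O_0,\xi)$ and average to get $E\ell_v\ge\bar V$.

If exploration is known, then $d^*=0$. Take $v_t=\max_{j\le t}g_j^*(H_j)$. Then $Z_0(y)$ equals $1$ for $y<v_0$, equals $W_t$ for $v_t\le y<v_{t+1}$ with $t<T$, and equals $W_T1\{Y>y\}$ for $y\ge v_T$. Hence $\ell_v=\psi_0$, which has mean $\bar V$.

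For (9), take $v_t=V_0^*(O_0)+x$ for all $t\le T$. Clipping this value to $[0,B]$ cannot increase the loss. We have $Y-V_0^*\le\sum_t(V_{t+1}^*-Q_t^*)$, and $z^+\le e^{\beta z-1}/\beta$ for $\beta>0$. Therefore

$$E\ell_v\le V^*+x+\beta^{-1}\exp\{(T+1)(\log L+\beta^2\sigma^2/2)-\beta x-1\}.$$

Choose $x$ to make the exponent zero, and take $\beta=\sqrt{2\log L}/\sigma$. ∎

## 5. Finite Sample Bounds

### Theorem 1

*Let $U$ be a level $\delta$ certificate based on $n$ trajectories. In every system, for all $\kappa\in(0,1]$ and $\varepsilon>0$,*

$$P\big(U<\bar V(\kappa)-\varepsilon\big)\le\delta+\binom n2\kappa+\exp\Big\{-\frac{2\varepsilon^2}{B^2L^T\kappa}\Big\}. \tag{10}$$

*In particular, $P(U\ge\bar V(0))\ge1-\delta$ for every $n$.*

**Remark:** A bound that covers $V^*$ in all systems must therefore cover $\bar V(0)$. One continuous baseline covariate, even an irrelevant one, raises this limit to $\bar V$.

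**Proof of Theorem 1.** Take $D=D_\kappa$. On $\{\tau\le T\}$, the law of $H_\tau$ has no atom larger than $\kappa$. Partition the possible exit histories at times $t\le T$ into countably many cells $C_j$, each of probability at most $\kappa$. Attach independent uniform variables $\xi_j$ to the cells.

Let $S_\xi$ agree with $S$ until $H_\tau$ is reached. If $H_\tau\in C_j$, it continues according to the tree $\omega(H_\tau,\xi_j)$. At unreachable histories it keeps the kernels of $S$. For each $\xi$ this is a system, so $U$ is valid in it.

By Lemma 2, using a fresh uniform variable for each trajectory would produce a training set from $S$. The two experiments can be coupled to agree unless two trajectories exit in the same cell. Hence the law of the training set from $S_\xi$, averaged over $\xi$, is within total variation distance $\binom n2\kappa$ of its law in $S$.

In $S_\xi$, follow a policy $\pi$ attaining $\bar V^D$ until time $\tau$, and then go to the best leaf. The value of this policy has mean $\bar V(\kappa)$ over $\xi$. Apart from a constant contributed by $\{\tau=T+1\}$, it equals

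$$\sum_jE_\pi\big[1\{H_\tau\in C_j\}\,M(\omega(H_\tau,\xi_j))\big].$$

The summands are independent. The $j$th lies in $[0,Bw_j]$, where $w_j=P_\pi(H_\tau\in C_j)\le L^T\kappa$ by (2). Thus $\sum_jw_j^2\le L^T\kappa$. By Hoeffding's inequality, this value is below $\bar V(\kappa)-\varepsilon$ with probability at most the last term of (10). For every other $\xi$, the event $U<\bar V(\kappa)-\varepsilon$ has probability at most $\delta$ in $S_\xi$. This proves (10).

For the last claim, use $\bar V(0)\le\bar V(\kappa)$, let $\kappa\downarrow0$, and then let $\varepsilon\downarrow0$. ∎

### Theorem 2

*Let $0<\varepsilon\le B$ and $0<\delta<1$.*

*(a) There is a constant $c$, depending only on $L,T,B/\varepsilon$ and $\delta$, with the following property. For every system $S$ and $\kappa\in(0,1]$ with $n^2\kappa\ge c$, some level $\delta$ certificate satisfies $P(U\le\bar V(\kappa)+\varepsilon)\ge1-\delta$ in $S$.*

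*(b) There is a single sequence of level $\delta$ certificates such that $U_n\to\bar V(0)$ almost surely in every system.*

**Remarks:**

1. Let $\delta\le1/4$. Let $u_n(S)$ be the infimum of the $u$ for which some level $\delta$ certificate has $P(U\le u)\ge1-\delta$ in $S$. Put $c'=\min\{1/4,\varepsilon^2/(B^2L^T)\}$. Theorems 1 and 2 give, for every system and all $n^2\ge c$,
$$\bar V(c'/n^2)-\varepsilon\ \le\ u_n(S)\ \le\ \bar V(c/n^2)+\varepsilon. \tag{11}$$
The constants do not depend on the system or the observation space. The certificate in (a) is valid everywhere but is tuned to $S$. The one in (b) needs no tuning.

2. Take two actions with known uniform exploration. Let each observation consist of the latest reward and $k$ fresh fair bits. Let the rewards be $1/2\pm\sigma$ with independent fair signs. Every policy is optimal, and by (4) each clairvoyant stage adds $\sigma$. A history at time $t$ has probability $2^{-k(t+1)}4^{-t}$. If $n=\lceil2^{\alpha k}\rceil$, where $\alpha>0$ and $2\alpha$ is not an integer, then (11) gives
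$$u_n(S)-V^*\to\sigma\,(T+1-\lfloor2\alpha\rfloor)^+\qquad(k\to\infty).$$
So optimality becomes certifiable one stage at a time. The example also shows that the linear growth in (9) is necessary.

**Proof of Theorem 2.** Fix a finite prefix closed set $D$, thresholds $(g,d)$, and $\eta\in(0,B]$. Let $\chi$ be $\psi_\tau$ rounded up to a multiple of $\eta$, so that $|\chi|\le6BL^{T+1}$. Put $\zeta=(H_{\tau-1},A_{\tau-1},\chi)$, or $\zeta=\chi$ if $\tau=0$. This statistic takes values in a set of size

$$m\le(1+K|D|)(1+12BL^{T+1}/\eta).$$

View $\zeta$ as a trajectory of a finite decision problem that ends, with reward $\chi$, on leaving $D$. Call a law $\rho$ for $\zeta$ *admissible* if its conditional action probabilities are at least $1/L$. Such a law determines the transitions at all reachable histories, and hence an optimal value $F(\rho)$. By Lemma A2,

$$|F(\rho)-F(\rho')|\le\Lambda\|\rho-\rho'\|_1,\qquad\Lambda=30BL^{2T+2}. \tag{12}$$

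The law $\rho_S$ of $\zeta$ in any system $S$ is admissible. Moreover $F(\rho_S)=\max_\pi E_\pi\big[E(\chi\mid H_\tau)\big]$. Lemma 1 and (2) therefore give

$$V^*\le\bar V^D\le F(\rho_S)\le\bar V^D+\eta+\sum_{t=0}^TL^tE[\psi_t-\bar V_t(H_t)]. \tag{13}$$

For (a), take $D=D_\kappa$, the optimal thresholds of $S$, and $\eta=\varepsilon/2$. Then $|D|\le(T+1)/\kappa$ and $F(\rho_S)\le\bar V(\kappa)+\varepsilon/2$.

We use the identity testing theorem (Valiant and Valiant, 2017). For any specified law on $m$ points, $O(\sqrt m\,\gamma^{-2}\log(2/\delta))$ samples distinguish it from all laws at $\ell_1$ distance at least $\gamma$, with both error probabilities at most $\delta$. Apply this to $\rho_S$ with $\gamma=\varepsilon/(2\Lambda)$. The condition $n^2\kappa\ge c$ provides enough samples.

Report the number $\bar V(\kappa)+\varepsilon$, computed for $S$, if the test accepts. Otherwise report $B$. In a system $S'$ with $\|\rho_{S'}-\rho_S\|_1<\gamma$, both reports are correct by (12) and (13). In any other system the test accepts with probability at most $\delta$. In $S$ it accepts with probability at least $1-\delta$. This proves (a).

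For (b), use thresholds that are rational valued simple functions over fixed countable generating algebras. These form a countable family that is dense in $L_1$ under every system. Enumerate the triples $(k,(g,d),\eta)$ with $k$ and $B/\eta$ positive integers.

Consider each of the first $n$ triples that has $k<n$. Let $D$ consist of the histories through time $T$ in the first $k$ trajectories. Let $\hat\rho$ be the empirical law of $\zeta$ in the remaining trajectories. Form

$$\inf_{\rho\text{ admissible}}\{F(\rho)+\Lambda\|\rho-\hat\rho\|_1\}+\Lambda r,\qquad r=\sqrt{\frac{2(m+\log(n^3/\delta))}{n-k}}. \tag{14}$$

Let $U_n$ be the minimum of these numbers and $B$.

Condition on the first $k$ trajectories. Hoeffding's inequality, applied to the $2^m$ sets of values, gives $\|\hat\rho-\rho_S\|_1\le r$ except with probability $\delta/n^3$. On this event, (14) is at least $F(\rho_S)\ge V^*$. Thus $U_n$ is a certificate of level $\delta/n^2$. Theorem 1 and the Borel–Cantelli lemma give $\liminf U_n\ge\bar V(0)$ almost surely.

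By the strong law, $\limsup U_n\le F(\rho_S)$ almost surely for every triple. For each $\kappa>0$, the set $D$ almost surely contains $D_\kappa$ once $k$ is large, and then $\bar V^D\le\bar V(\kappa)$. The last two terms of (13) do not depend on $D$. They can be made arbitrarily small, by density and the Lipschitz property of $\psi_t$. Letting $\kappa\downarrow0$ completes the proof. ∎

We now turn to the generalization error. Call a statistic $U$ a *valid error bound* for a policy $\hat\pi$ if $P(V^*-V_{\hat\pi}\le U)\ge1-\delta$ in every system. Let $Y_\pi(\omega)$ be the reward that $\pi$ obtains in the tree $\omega$. Define

$$\Gamma(S,\pi)=\sup E[M(\omega)-Y_\pi(\omega)],$$

where the supremum is over random trees, with random root $O_0$, that represent $P$.

### Theorem 3

*(a) Suppose that exploration is known. For any learned policy $\hat\pi$, every valid error bound satisfies $P(U\ge\bar V(0)-V_{\hat\pi})\ge1-\delta$. If $\hat\pi$ is learned from half of the training set, some valid error bounds satisfy $U_n-(\bar V(0)-V_{\hat\pi})\to0$ in probability in every system.*

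*(b) Take any floor and a fixed policy $\pi$. Every valid error bound satisfies $P(U\ge\Gamma(S,\pi))\ge1-\delta$ whenever $O_0$ has no atoms. Some valid error bounds satisfy $\limsup U_n\le\Gamma(S,\pi)$ almost surely in every system.*

**Remark:** With unknown exploration, the two values cannot be bounded separately without loss. Take $T=0$, two equally likely actions and $\lambda\equiv1/4$. Let action 0 always yield zero and action 1 yield a fair Bernoulli reward. Then $\bar V=2/3$ and $V^*=1/2$, but $\Gamma=0$ for the policy that takes action 1.

**Proof of Theorem 3.** For (a), fix $\eta>0$. With enough additional trajectories, importance sampling gives an estimate $\hat V$ within $\eta$ of $V_{\hat\pi}$ with probability at least $1-\eta$, uniformly over systems. Then $U+\hat V+\eta$ is a certificate of level $\delta+\eta$. (The same reduction appears in arXiv:2612.47818.) Theorem 1 gives

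$$P\big(U+V_{\hat\pi}+2\eta<\bar V(0)\big)\le\delta+2\eta.$$

Let $\eta\downarrow0$. For the converse, take the certificate of Theorem 2(b) at level $\delta/2$. Subtract a level $\delta/2$ Hoeffding lower bound on $V_{\hat\pi}$, computed by importance sampling on the second half of the data.

For the lower bound in (b), condition any representing tree on its root and write it as $\omega(O_0,\xi)$. Repeat the proof of Theorem 1 with $D$ empty and with $M-Y_\pi\in[0,B]$ in place of $M$. Then take the supremum over trees.

For the upper bound, give the history spaces Polish topologies that generate their Borel sets and make the prefix maps, the recorded actions, $\lambda$, $\pi$ and $Y$ continuous (Kechris, 1995, Theorem 13.11). Let $C_1,C_2,\dots$ enumerate the algebra generated by a countable base of the trajectory space. Let $U_n$ be the supremum of $V^*-V_\pi$ over the systems whose laws $P'$ satisfy

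$$|P'(C_j)-E_n1_{C_j}|\le\sqrt{\log(2n/\delta)/(2n)}\quad\text{for all }j\le n.$$

Put $U_n=0$ if there is no such system. This bound is valid by Hoeffding's inequality.

Fix a data sequence on which $E_n1_{C_j}\to P(C_j)$ for all $j$. We may assume that $\limsup U_n>0$. Along a subsequence, choose feasible systems $S_n$ whose generalization errors tend to this limit. Their laws $P_n'$ converge to $P$ on the algebra. They also converge weakly, because every open set is an increasing union of sets in the algebra.

Grow a tree $\omega_n$ by drawing each transition independently from $S_n$, as in Kearns, Mansour and Ng (2000), and keep the exploration probabilities of $S_n$. This tree represents $P'_n$, and $E[M(\omega_n)-Y_\pi(\omega_n)]$ is at least the generalization error in $S_n$.

The law of each leaf is at most $L^{T+1}P'_n$, so the trees are tight. Trees form a closed subset of a finite product of Polish spaces. Hence a subsequence converges in law to a random tree $\omega$. The expectation within a tree of a bounded continuous function of the trajectory is continuous in the tree, so $\omega$ represents $P$. Since $M-Y_\pi$ is also bounded and continuous, $\limsup U_n\le E[M(\omega)-Y_\pi(\omega)]\le\Gamma(S,\pi)$. ∎

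Finally we consider approximation spaces. Let $\mathcal F$ be a class of losses that is totally bounded in the supremum norm. Let $N$ be the size of an $\varepsilon$-cover with centers in $\mathcal F$, and put

$$U=\min\Big\{B,\ \inf_{\ell\in\mathcal F}E_n\ell+2\varepsilon\Big\}. \tag{15}$$

### Theorem 4

*Let $0<\varepsilon\le B$. Suppose that either*

- *$\mathcal F$ consists of hinge losses $\ell_v$ and $n\ge6B^2L^{T+1}\varepsilon^{-2}\log(N/\delta)$, or*
- *$\mathcal F$ consists of threshold losses $\psi_0$ and $n\ge50B^2L^{2T+2}\varepsilon^{-2}\log(N/\delta)$.*

*Then (15) is a level $\delta$ certificate, and $P(U\le\inf_{\mathcal F}E\ell+3\varepsilon)\ge1-\delta$ in every system.*

*Conversely, let observations lie in $[0,1]$, and let $B=1$, $Y=O_{T+1}$, $\varepsilon\le1/16$ and $\delta<1/4$. In each case below there is a system, with $O_0$ uniform, in which any level $\delta$ certificate with $P(U\le\bar V+\varepsilon)\ge1-\delta$ requires*

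$$n\ge\frac{\log(1/(4\delta))}{16\varepsilon^2}\times\begin{cases}L^{T+1}&\text{if }K=L\text{ and }\lambda\equiv1/L,\\ L^{2T-1}&\text{if }K=2,\ L\ge3\text{ and }\lambda\equiv1/L.\end{cases}$$

**Remarks:**

1. A poor approximation space loosens (15) but never invalidates it. If the space contains the optimal thresholds, or contains the optimal $v$ and exploration is known, then $\inf_{\mathcal F}E\ell=\bar V$. With linear features and a polytope of parameters, minimizing the empirical hinge loss is a linear program.

2. Exploration is known in the first lower bound and unknown in the second. Ignorance of the exploration policy thus has two costs. It can raise the limit through (3), and it doubles the exponent of the worst-case sample size needed to reach that limit.

**Proof of Theorem 4.** Every loss in $\mathcal F$ has mean $\mu\ge V^*$. If $U<V^*$, some center of the cover has $E_n\ell<V^*-\varepsilon$.

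A hinge loss lies in $[0,b]$ with $b=2BL^{T+1}$. The multiplicative Chernoff bound and $\max\{V^*,\varepsilon\}\le B$ give

$$P(E_n\ell<V^*-\varepsilon)\le\exp\Big\{-\frac{n(\mu-V^*+\varepsilon)^2}{2b\mu}\Big\}\le\exp\Big\{-\frac{n\varepsilon^2}{2bB}\Big\}\le\frac\delta N.$$

If $\mu\le B$, Bernstein's inequality gives $P(E_n\ell>\mu+\varepsilon)\le\exp\{-3n\varepsilon^2/(8bB)\}\le\delta$. For a threshold loss, both conclusions follow from Hoeffding's inequality and $|\psi_0|\le5BL^{T+1}$.

A union bound proves validity. For each $\ell\in\mathcal F$ we also get $P(U\le E\ell+3\varepsilon)\ge1-\delta$, the case $E\ell>B$ being trivial. Now take a minimizing sequence.

For the converse we construct systems $S_0$ and $S_1$ with $\bar V=1/2$ and $\bar V\ge1/2+2\varepsilon$ respectively. In both, $O_0$ is uniform and irrelevant, $O_1,\dots,O_T$ are constant, and $Y$ is binary. Suppose that $P(U\le1/2+\varepsilon)\ge1-\delta$ in $S_0$. By Theorem 1, this event has probability at most $\delta$ in $S_1$.

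The two error probabilities of any test sum to at least $\frac12\exp\{-n\,\mathrm{KL}(S_1\|S_0)\}$, where KL is the divergence for one trajectory (Tsybakov, 2009, Lemma 2.6). Hence $n\,\mathrm{KL}\ge\log(1/(4\delta))$. We bound KL using $\mathrm{KL}(\mathrm{Ber}(r')\|\mathrm{Ber}(r))\le(r'-r)^2/(r(1-r))$.

If $K=L$, let $Y$ be independent of the past. Give it mean $\frac12L^{-(T+1)}$ in $S_0$ and $(\frac12+2\varepsilon)L^{-(T+1)}$ in $S_1$. By (5), the clairvoyant values are as required, and $\mathrm{KL}\le16\varepsilon^2L^{-(T+1)}$.

If $K=2$ and $L\ge3$, explore uniformly before time $T$. At time $T$ take action 1 with probability $(1-1/L)(1-\Delta)$, where $\Delta=0$ in $S_0$ and $\Delta=4\varepsilon L^{-T}$ in $S_1$. Action 1 yields $Y=1$ with probability $\theta=L^{-T}/2$, and action 0 yields $Y=0$. Since $\Delta\le\theta/2\le1/4$, for $0\le y<1$ we have

$$\phi_T=\min\{(L-1)(1-\Delta)\theta,\ \theta+\Delta(1-\theta)\}=\theta+\Delta(1-\theta).$$

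By (5), $\bar V=L^T\phi_T$. This is $1/2$ in $S_0$ and at least $1/2+2\varepsilon$ in $S_1$. The two systems differ only in the law of the last action, so $\mathrm{KL}\le(L-1)\Delta^2\le16\varepsilon^2L^{1-2T}$. ∎

## 6. Discussion

With continuous observations, a training set cannot show that apparent noise is unpredictable. A policy learned by Q-learning may therefore be optimal while every assumption-free bound on its generalization error stays away from zero. Recursion (4) measures this obstacle for the optimal value. Lemma 3 shows that, under light-tailed noise, it accounts for only linear growth in the horizon.

Three questions remain open. The constants in (11) are exponential in $T$, so (11) does not locate the threshold sharply when $T$ grows like $\log n$. For unknown exploration we have a recursion for the best bound on $V^*$, but only a variational formula for the best bound on the generalization error. Finally, a bound that need only be valid for Markov systems, or for systems obeying a given causal graph, may be smaller. Finding its limit would measure the worth of the qualitative knowledge discussed at the end of Murphy (2005).

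## Appendix A

Both lemmas are standard in kind. We include proofs for completeness.

**Lemma A1.** *Any probability vectors $\nu,q$ on a finite set have a coupling $(I,J)$ with $\Pr(I=J=a)=(\nu_a+q_a-1)^+$ for all $a$. It can be chosen as a Borel function of $(\nu,q)$.*

**Proof.** Suppose that $\nu_a+q_a>1$ for some $a$. Put mass $\nu_a+q_a-1$ on $(a,a)$. For each $b\ne a$, put mass $q_b$ on $(a,b)$ and $\nu_b$ on $(b,a)$. The marginals are correct, and $\nu_b+q_b<1$ for $b\ne a$.

Otherwise we need a coupling that avoids the diagonal. By the weighted form of Hall's theorem, it exists if each set of rows has $\nu$-mass at most the $q$-mass of the columns available to it. Two or more rows can use every column. For a single row $a$, the condition is $\nu_a\le1-q_a$, which holds. Choosing the solution of least Euclidean norm gives a Borel selection. ∎

**Lemma A2.** *Inequality (12) holds for all admissible laws $\rho,\rho'$.*

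**Proof.** Let $f,f'$ be the transition kernels of the two finite problems, defined arbitrarily at unreachable histories. Let $\rho(h,a)$ be the probability of passing through $(h,a)$. Write $\rho(h,a)(f-f')$ as $[\rho(h,a)f-\rho'(h,a)f']+[\rho'(h,a)-\rho(h,a)]f'$. Summing over the pairs at time $t$ gives

$$\sum_{h,a}\rho(h,a)\,\|f(\cdot\mid h,a)-f'(\cdot\mid h,a)\|_1\le2\|\rho-\rho'\|_1.$$

Under any policy and the kernels $f$, the probability of $(h,a)$ is at most $L^{t+1}\rho(h,a)$. Replace the kernels one stage at a time. The two trajectory laws of the policy then differ in $\ell_1$ by at most

$$\Big(1+2\sum_{t=0}^TL^{t+1}\Big)\|\rho-\rho'\|_1\le5L^{T+1}\|\rho-\rho'\|_1.$$

Multiply by the bound $6BL^{T+1}$ on $|\chi|$ and maximize over policies. ∎
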